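# A Short Proof of the Garey–Graham Bounds for Binary Testing

Claude

*Autonomous unpublished manuscript*

**Summary.** One of $M$ equally likely objects is to be identified by unit-cost binary tests from a given collection. The splitting algorithm always applies a test that divides the remaining possibilities most evenly. Garey and Graham proved that its expected cost can exceed the optimum by a factor of order $\log M/\log\log M$, however ties are broken. We give a simpler proof, with twice their constant, using an example in which the algorithm merely guesses the digits of a word one value at a time. We also shorten the proof of their upper bound for problems whose optimal procedure uses at most $c\log_2 M$ tests. A separate argument shows that the worst ratio, for equally likely objects and unit-cost binary tests, is asymptotic to $2\log_2 M/\log_2\log_2 M$.

## Introduction

A natural way to identify an unknown object is to ask, at each step, the most informative question available. The main result of Garey and Graham [4, Theorem 1] is that this rule can be arbitrarily far from optimal, even when the objects are equally likely and all tests cost the same.

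Our proof of their theorem uses a word with $s$ digits, each having $q$ possible values, and a label having $q+1$ possible values. Knowing the label makes binary search available. But a guess at a digit is always slightly more informative than a guess at the label. The splitting algorithm therefore carries out $s$ sequential searches, where one sequential search and one binary search would do.

The complete proof is in the section "A Lower Bound" and uses no other result. The two sections after it treat the upper bound of [4] and the best asymptotic constant.

## Notation and Definitions

A *problem* consists of a set $\Theta$ of $M\ge2$ equally likely *objects* and a collection of subsets of $\Theta$, called *tests*, which separates every pair of objects. At unit cost, a test reveals whether it contains the unknown object. The objects consistent with the answers so far are the *candidates*.

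A *procedure* chooses tests adaptively, each dividing the candidates into two nonempty parts, until one candidate remains. Its *cost* is the expected number of tests. A test $T$ *splits off* $\min(|S\cap T|,|S-T|)$ objects from a set $S$. The *splitting algorithm* always chooses a test which splits off as many candidates as possible.

As in [4], $K_0$ is the optimal cost, and $K^*$ and $K'$ are the least and greatest costs of the splitting algorithm over all ways of breaking ties. Let $R^*(M)$ and $R'(M)$ be the maxima of $K^*/K_0$ and $K'/K_0$ over problems with at most $M$ objects. Thus $1\le R^*(M)\le R'(M)$.

Logarithms are to base 2. For $M>2$ we write
$$\lambda=\lambda(M)=\frac{\log M}{\log\log M}>1 .$$

## Known Results

Garey and Graham, who thank Rivest for simplifying their argument, proved the following.

**Theorem** (Garey and Graham [4]). For $M>2$, $\;R^*(M)>\frac1{10}\lfloor\lambda\rfloor$.

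Lower bounds of the same order were given by Kosaraju, Przytycka and Borgstrom [5] and by Dasgupta [1], whose example was generalized by Li, Liang and Mussmann [6].

We keep the plan of [4], in which one family of tests is efficient and another looks slightly better at each step. As far as we recall, the examples in [1] and [6] already use labelled copies with binary search inside each copy, and we make no claim to that device.

Our simplification is in the misleading tests. In [4] these form a hierarchy of prefix conditions, arranged in blocks with a remainder, and they eventually overlap the suffixes read by the efficient tests. Ours each read one digit and never involve the label. No hierarchy has to be built or traced, and one comparison, $1/q>1/(q+1)$, governs every step that we count.

In the other direction, Li, Liang and Mussmann [6] proved $K'/K_0\le 6\log M/\log K_0$, with $4+\varepsilon$ in place of $6$ for large $M$. Their proof uses the analysis of greedy min sum set cover in [3].

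## A Lower Bound

**Theorem 1.** For $M>2$,
$$R^*(M)\ge\frac15\left\lfloor\frac{\log M}{\log\log M}\right\rfloor .$$

*Proof.* Let $q\ge2$ and $s\ge1$ be integers. The objects are the words $(x_1,\dots,x_s,y)$ with *digits* $x_i\in\{1,\dots,q\}$ and *label* $y\in\{1,\dots,q+1\}$. There are two types of tests:

(A) the questions "Is $x_i=a$?";

(B) all sets of words having a common label.

Type B tests find the label in at most $q$ steps, and then the digits by binary search. Hence
$$K_0\le q+\lceil\log (q^s)\rceil .$$

The splitting algorithm, however, uses only type A tests until every digit is known. Indeed, after any sequence of type A tests the candidates form a product $X_1\times\dots\times X_s\times\{1,\dots,q+1\}$. If some $|X_i|\ge2$, a type A test splits off a fraction $1/|X_i|\ge1/q$ of them, whereas a type B test contains a fraction at most $1/(q+1)$.

Fix $i$, and consider $q$ words differing only in $x_i$. Tests on other digits do not separate them, and a test on $x_i$ separates at most one from the rest. So, in some order, they receive at least $1,2,\dots,q-1,q-1$ tests on $x_i$, an average of at least $q/2$. Summing over $i$ gives
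$$K^*\ge sq/2 .$$

Now put $k=\lfloor\lambda\rfloor$. Since $R^*(M)\ge1$, we may assume $k>5$, and hence $M\ge16$. Take $s=k-1$ and $q=\lfloor\log M\rfloor-1\ge3$. The number of objects is $q^s(q+1)\le(\log M)^k\le M$. Also $q^s\le M/4<2^q$, so $K_0\le2q$. Therefore
$$R^*(M)\ge \frac s4=\frac{k-1}4\ge\frac k5. \qquad ∎$$

## An Upper Bound

The next statement is Theorem 2 of [4] with its additive term $2c$ removed.

**Theorem 2.** If an optimal procedure for a problem with $M$ objects never uses more than $c\log M$ tests, then
$$\frac{K'}{K_0}\le\frac{2c\log M}{1+\log c+\log\log M}.$$

We begin with two observations valid for every problem. Fix an optimal procedure, and let $d(\theta)$ be the number of tests it uses on $\theta$. Fix also a splitting procedure of cost $K'$, and call its candidate sets with at least two elements *nodes*. For a node $S$, let $B_S$ be the smaller of the two parts into which $S$ is split (either part if they are equal in size), and put $p_S=|B_S|/|S|$.

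With $H(p)=-p\log p-(1-p)\log(1-p)$, summation over the nodes gives
$$\sum_S|S|=MK',\qquad \sum_S|S|H(p_S)=M\log M. \tag{1}$$
The first sum counts each object once for each test applied to it. The second telescopes, because $|S|H(p_S)=g(|S|)-g(|B_S|)-g(|S-B_S|)$ for $g(n)=n\log n$. This is the chain rule for entropy, used in the same way in [6], and it replaces the induction in [4].

The second observation is a counting form of an argument in [4].

**Lemma.** For every node $S$ and integer $t\ge0$, at most $t|B_S|$ objects $\theta\in S$ have $d(\theta)<t$.

*Proof.* The case $t=0$ is trivial. For $t\ge1$, follow the optimal procedure for $t-1$ tests, or until it stops, always giving an answer shared by at least half of $S$. No test splits off more than $|B_S|$ objects from $S$, so at most $(t-1)|B_S|$ members of $S$ disagree with some answer. Of the other members, at most one has been identified. The count is thus at most $(t-1)|B_S|+1\le t|B_S|$. ∎

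*Proof of Theorem 2.* Put $D=c\log M\ge1$, and apply the Lemma to the given optimal procedure with $t=\lfloor D\rfloor+1\le2D$. It gives $p_S\ge1/(2D)$ at every node. By Shannon's bound $K_0\ge\log M$ [7] and by (1),
$$K_0\ge\log M\ge K'H\!\left(\frac1{2D}\right)\ge K'\,\frac{\log 2D}{2D}. \qquad ∎$$

## The Best Constant

Garey and Graham asked how large $K'/K_0$ can be, and for the best constant in their lower bound. We answer both questions asymptotically. Nothing above depends on this section.

**Theorem 3.** As $M\to\infty$, both $R^*(M)$ and $R'(M)$ equal $(2+o(1))\log M/\log\log M$.

*Proof.* We first bound $R'(M)$ from above, using the notation of the preceding section. Let $a\ge2$, $0<\delta<1$ and $L=\log M/\log a$. Call a node *uneven* if $p_S\le1/a$, and write $\sum'$ for a sum over uneven nodes. As in [6], the other nodes are handled by entropy: they have $H(p_S)\ge(\log a)/a$, so by (1) their sizes total at most $MaL$.

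Fix an integer $t\ge0$. Put $A_t=\{\theta:d(\theta)\ge t\}$ and $\alpha(X)=|X\cap A_t|/|X|$. Then
$$\sum\nolimits'|B_S|\,\alpha(B_S)\le L|A_t|,\qquad \sum\nolimits'|B_S|\bigl(\alpha(S)-\alpha(B_S)\bigr)^2\le|A_t|. \tag{2}$$
For the first inequality, an object lies in $B_S$ for at most $L$ uneven nodes, since each such step divides the number of candidates by at least $a$. For the second, a node $S$ with parts $B,C$ satisfies
$$|B|(\alpha(S)-\alpha(B))^2+|C|(\alpha(S)-\alpha(C))^2=|B|\alpha(B)^2+|C|\alpha(C)^2-|S|\alpha(S)^2 .$$
Summed over all nodes, the right side telescopes to $|A_t|-M\alpha(\Theta)^2\le|A_t|$.

The Lemma gives $\alpha(S)\ge1-tp_S$. Write $u_+=\max(u,0)$. Since $u\le\delta+u^2/(4\delta)$ for all real $u$,
$$(1-\delta-tp_S)_+\le\alpha(B_S)+\frac{(\alpha(S)-\alpha(B_S))^2}{4\delta}.$$
Multiplying by $|B_S|=p_S|S|$ and using (2), we obtain
$$\sum\nolimits'|S|\,p_S(1-\delta-tp_S)_+\le\Bigl(L+\frac1{4\delta}\Bigr)|A_t| .$$

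Now sum over $t\ge0$. We have $\sum_t|A_t|=M(K_0+1)$, and comparison with an integral gives $\sum_t p_S(1-\delta-tp_S)_+\ge(1-\delta)^2/2$. Thus
$$K'\le aL+\frac{2(K_0+1)}{(1-\delta)^2}\Bigl(L+\frac1{4\delta}\Bigr).$$
For large $M$ take $a=\lambda$ and $\delta=\lambda^{-1/2}$. Then $L\sim\lambda$ and $a/K_0\le1/\log\log M$, so $K'/K_0\le(2+o(1))\lambda$ uniformly over problems with $M$ objects. Since $\lambda$ is eventually increasing and is unbounded, the same bound holds for $R'(M)$.

To bound $R^*(M)$ from below, we modify the example of Theorem 1 so that the chance of a correct guess stays nearly constant. Fix $0<\varepsilon<1/2$, let $M$ be large, and put
$$q=\lceil\log M\cdot\log\log M\rceil,\quad r=\Bigl\lceil\frac q{1-\varepsilon}\Bigr\rceil,\quad k=\Bigl\lfloor\frac{\log M}{\log (eq)}\Bigr\rfloor-1\sim\lambda,\quad n=qk .$$
An object is a binary word of length $n$ with exactly $k$ ones, together with one of $r$ labels. There are $r\binom nk\le2q(eq)^k\le M$ objects. The tests are again of types A and B. Finding the label first gives
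$$K_0\le\frac{r+1}2+\lceil\log M\rceil=(1+o(1))\frac q{2(1-\varepsilon)} .$$

Consider any splitting procedure. Reveal the digits in the order in which it reads them, until it stops or first uses a type B test, and then reveal the rest from left to right. For $t<n$, let $\rho_t$ be the proportion of ones among the digits still hidden after $t$ have been revealed. By symmetry, the revealed values are distributed as draws without replacement. So $\rho_t$ is a martingale with $\rho_0=1/q$, and the hypergeometric variance formula gives $\operatorname{Var}\rho_t\le1/(q(n-t))$.

Put $\tau=\lfloor(1-\varepsilon)n\rfloor$. The Kolmogorov–Doob maximal inequality [2] gives
$$\Pr\Bigl(\max_{t\le\tau}|\rho_t-\rho_0|\ge\frac\varepsilon q\Bigr)\le\frac{\operatorname{Var}\rho_\tau}{(\varepsilon/q)^2}\le\frac1{\varepsilon^3k}=o(1).$$
Outside this event, $1/r<\rho_t<1/2$ for all $t\le\tau$. If the first $t$ tests were of type A, an unread digit then splits off a fraction $\rho_t$ of the candidates, and a type B test at most $1/r$. Hence the procedure makes at least $\tau$ tests of type A.

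It follows that $K^*\ge(1-\varepsilon-o(1))qk$, and so $R^*(M)\ge(2(1-\varepsilon)^2-o(1))\lambda$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

## Concluding Remarks

We admitted all sets with a common label in Theorem 1 only for brevity. For each label it is enough to keep one test for the label itself and $q$ tests for the bits in a binary numbering of its words. The example then has only $O(\log^2M)$ tests, and the proof is unchanged.

Theorem 3 gives only the leading term of $R^*(M)$. It does not determine the least $M$ at which a prescribed ratio occurs, or the best constant in Theorem 2 for a given $c$. Both questions were raised in [4]. Unequal probabilities and unequal test costs are not treated here.
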